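# Learning the Learning Rate for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential weights algorithm, known in statistics as the Gibbs or generalised Bayesian posterior, is only as good as its learning rate. Existing guarantees for learning this rate either depend on the number of experts or rely on variance conditions and bounds. We show that neither is necessary for independent and identically distributed (IID) bounded losses. For every prior on an arbitrary set of experts, and every distribution of the data, one algorithm matches the expected loss of exponential weights with any learning rate $\eta\le1$ up to $O(I\ln(1+I)/\eta)$. Here $I$ measures the information that exponential weights itself acquires, and is at most one plus $\eta$ times its expected regret. The bound involves neither the number of experts nor the horizon, and the algorithm remains safe on adversarial data. The logarithm is unavoidable, and without the IID assumption the price becomes exponential in $I$. The main tool is an inequality comparing a lower learning rate with a smaller sample. We also answer the question of Koolen, Van Erven and Grünwald of how many learning rates must be considered.

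## 1 Introduction

In the Hedge setting [1, 2], a learner repeatedly bets on a set of experts. In round $t$ it commits to a distribution $w_t$ on the experts, sees their losses $\ell_t^k\in[0,1]$, and pays $h_t=w_t\cdot\ell_t$. We write $H_T$ and $L_T^k$ for the totals over $T$ rounds, and $\mathcal R_T=H_T-\inf_kL_T^k$ for the regret. There may be infinitely many experts, such as all classifiers in a nonparametric model, so the learner starts from a prior $\pi$.

The standard strategy is *exponential weights*, $w_t^\eta\propto\pi e^{-\eta L_{t-1}}$, with *learning rate* $\eta$. Write $D(\rho)$ for the Kullback-Leibler divergence of a distribution $\rho$ from $\pi$. The loss of this strategy satisfies

$$H_T^\eta-\rho\cdot L_T\le\frac{D(\rho)}\eta+\Delta_T^\eta\qquad\text{for all }\rho,\tag{1}$$

where $\Delta_T^\eta\ge0$ is the cumulative *mixability gap* [3] (see Section 2.1). The best $\eta$ depends on the data. Treating learning rates as experts for a generic master algorithm costs order $\sqrt T$, which removes the benefit of tuning on easy data. Two lines of work do better.

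The first assumes IID data and controls variances. Under a Bernstein or central condition, a suitable $\eta$ gives fast rates [5, 6, 7]. The Safe Bayesian [8], second-order algorithms such as Squint [9, 10, 11], and recent adaptive schedules [12] obtain fast rates without knowing the constants in such a condition. Audibert [13] and Catoni [14] choose among posteriors by comparing PAC-Bayesian bounds. Local Rademacher penalties adapt to a separate margin condition for each of a sequence of nested models [15, 16]. The benchmark throughout is an upper bound built from variances and complexities. Such a bound can be far from what exponential weights actually achieves (see Appendix A).

The second line competes with actual performance on individual sequences. FlipFlop [3] and SMART [17] do so for $\eta=\infty$. The LLR algorithm of Koolen, Van Erven and Grünwald [4] covers a range of rates. For a uniform prior on $K$ experts its regret is

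$$O\big(\ln(K)\ln^{1+\varepsilon}(1/\eta)\,\mathcal R_T^\eta\big)\tag{2}$$

for all $\eta$ between a data-dependent threshold and 1, and $O(\ln(K)/\eta)$ below the threshold. This needs no condition, but it is vacuous for infinite models. The factor $\ln K$ comes from a grid with order $\ln K$ learning rates per doubling, and [4] ends by asking for the smallest set of learning rates that always contains a nearly optimal one.

**Main Contribution** We show that for IID data the learning rate can be learned under every prior, with no further condition. Define the *self-regret* of exponential weights as its regret against its own final weights, and define its *information* $I_T^\eta$, by

$$S_T^\eta=H_T^\eta-w_{T+1}^\eta\cdot L_T,\qquad I_T^\eta=1+\eta\,\mathbb ES_T^\eta.$$

Always $0\le S_T^\eta\le\mathcal R_T^\eta$. The self-regret can stay small even in models so rich that some expert fits the data perfectly. Our algorithm, *Ladder*, has no parameters besides $\pi$ and guarantees

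$$\mathbb EH_T\le\mathbb EH_T^\eta+O\Big(\frac{I_T^\eta\ln(1+I_T^\eta)}\eta\Big)\qquad\text{for all }\eta\in(0,1]\text{ and all }T.\tag{3}$$

The hidden constant is absolute. In particular,

$$\mathbb E\mathcal R_T=O\Big(\big(\mathbb E\mathcal R_T^\eta+1/\eta\big)\ln\big(2+\eta\,\mathbb E\mathcal R_T^\eta\big)\Big),\tag{4}$$

which has no counterpart of either $\ln K$ in LLR's guarantee. Ladder also matches the best tuning of (1) up to a logarithm (Theorem 3.8). On every individual sequence it satisfies the parameter-free worst-case bound of [18],

$$H_T-\rho\cdot L_T=O\big(\sqrt{T(1+D(\rho))}\big)\qquad\text{for all }\rho.\tag{5}$$

The function $I\ln(1+I)$ in (3) is optimal. If (3) is demanded for individual sequences, it must be replaced by a function that is exponential in $I$ (Theorem B.1).

Behind (3) is a property of exponential weights itself: on IID data, lowering the learning rate is always safe. Dividing $\eta$ by $\gamma\ge64$ costs $O(\gamma(1+\mathbb ES_T^\eta))$, whatever the prior (Theorem 3.7). The question of [4] therefore has two answers. For individual sequences, $\Theta(\ln K\,\ln(T/\ln K))$ learning rates are necessary and sufficient, so LLR's grid has optimal density (Theorem B.2). For expected regret on IID data, the powers of two suffice for every $K$.

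**Earlier Ideas** Ladder prefers a cautious procedure until a bolder one is clearly better, which is Lepski's principle [19]. Each of its rungs combines the asymmetric Prod algorithm of [20, 21] with Squint's mixture over rates [10]. Asymmetric combinations were also stacked in [22]. Lemma 3.3 uses Catoni's localised prior [14], and is related to the exact formula for the generalisation error of Gibbs posteriors [23]. Lemma 3.1 resembles Samorodnitsky's comparison of noise with erasures [24]. To our knowledge Lemma 3.1 is new, as is the derivation of a Bernstein condition from the mixability gap in Lemma 3.5.

**Computational Efficiency** In round $t$, Ladder mixes $O(\ln t)$ copies of exponential weights. This is more than the single copy used by LLR, but the number does not depend on the model.

**Outline** Section 2 defines Ladder, Section 3 derives (3)–(5), and Section 4 discusses limitations. The additional material contains examples, the lower bounds and all proofs.

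## 2 The Ladder Algorithm

We first collect standard facts about exponential weights, and then describe how Ladder combines learning rates.

### 2.1 The Hedge Setting with a Prior

The experts form a measurable space, and $w\cdot f$ denotes the integral of $f$ under $w$. Losses are jointly measurable, and infima over experts are $\pi$-essential. A superscript $\eta$ refers to exponential weights with fixed rate $\eta$. The letter $C$ denotes absolute constants, which may differ between occurrences.

The *mix loss* is $m_t^\eta=-\frac1\eta\ln(w_t^\eta\cdot e^{-\eta\ell_t})\ge0$. The mixability gap is $\delta_t^\eta=h_t^\eta-m_t^\eta\in[0,\eta/8]$. Their sums satisfy

$$H_t^\eta=M_t^\eta+\Delta_t^\eta,\qquad M_t^\eta=-\tfrac1\eta\ln\big(\pi\cdot e^{-\eta L_t}\big)=\min_w\Big\{w\cdot L_t+\frac{D(w)}\eta\Big\},\tag{6}$$

and the minimum is attained at $w_{t+1}^\eta$. This gives (1), and also

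$$S_T^\eta=\Delta_T^\eta+D(w_{T+1}^\eta)/\eta.$$

Since $\eta\delta_t^\eta=\mathrm{KL}(w_t^\eta\|w_{t+1}^\eta)$, the quantity $\eta S_T^\eta$ is a sum of divergences. This explains the name of $I_T^\eta$.

By (6), $M_t^\eta$ is non-increasing in $\eta$. The divergence $D(w_{t+1}^\eta)$ is non-decreasing in $\eta$, because its derivative is $\eta$ times the variance of $L_t$ under $w_{t+1}^\eta$. Finally, let $v_t^\eta$ be the variance of $\ell_t$ under $w_t^\eta$. Then [4, Lemma C.2] gives

$$\delta_t^\eta\ge\min\{\eta,1\}\,v_t^\eta/e,\qquad\text{and}\qquad\delta_t^\eta\le\eta v_t^\eta\ \text{ if }\eta\le1.\tag{7}$$

### 2.2 Ladder's Choice of Weights

Ladder has one rung for each $i\ge1$. Rung $i$ holds the exponential weights $w_t^{(i)}$ with learning rate $2^{-i}$. It receives a proposal $u_t^{(i+1)}$ from the next more cautious rung, mixes in $w_t^{(i)}$, and passes on the result $u_t^{(i)}$. The learner plays $u_t^{(1)}$.

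The mixing weight is determined by accounts $c^{ij}$, one for each $j\ge i$. These hold the rung's starting capital plus its gains over the proposal. The accounts remain positive, so a rung never loses more than its starting capital. Algorithm 1 gives the details. For the rungs $i>n$ that are not yet in use, we set $u_t^{(i)}=w_t^{(i)}$.

**Algorithm 1** Ladder($\pi$).

Initialise $c^{ij}:=2^{2i-j}$ for all $1\le i\le j$. For $t=1,2,\dots$:

1. Let $n$ be the least positive integer with $2^n\ge t$. Set $u_t^{(n)}:=w_t^{(n)}$.
2. For $i=n-1,\dots,1$, set
$$W_t^i:=\sum_{j=i}^{n-1}2^{-j}c^{ij},\qquad u_t^{(i)}:=\frac{u_t^{(i+1)}+W_t^i\,w_t^{(i)}}{1+W_t^i}.$$
3. Play $u_t^{(1)}$ and observe $\ell_t$. Let $d_t^i:=(u_t^{(i)}-w_t^{(i)})\cdot\ell_t$.
4. For $1\le i\le j<n$, update $c^{ij}:=c^{ij}(1+2^{-j}d_t^i)$.

### 2.3 Run time and storage

The updates need only the losses $w_t^{(i)}\cdot\ell_t$ of the $n=O(\ln t)$ rungs in use. Given these, a round takes $O(\ln^2t)$ time and storage. For $K$ experts the total time per round is $O(K\ln t+\ln^2t)$.

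## 3 Analysis of the Ladder algorithm

We first compare a lower learning rate with a smaller sample (Lemma 3.1). This yields a fast-rate PAC-Bayesian inequality that needs no condition (Lemma 3.2). Its one unknown term measures overfitting, and is controlled by the mixability gap (Lemma 3.3). It follows that all sufficiently cautious learning rates track a fixed reference distribution (Lemma 3.4). We then show that the distributions they play satisfy a Bernstein condition (Lemma 3.5). Ladder pays only for variance among these cautious rates (Lemma 3.6), and Theorems 3.7–3.9 follow.

Except in Lemma 3.6 and Theorem 3.9, the losses $\ell_1,\ell_2,\dots$ are IID with mean $r=\mathbb E\ell_1$. Dependence between experts is arbitrary. We fix $\eta\in(0,1]$ and $T\ge2$; the theorems are trivial for $T=1$.

**Lemma 3.1.** *Let $\mu$ be a finite non-zero measure on the experts, let $\xi_t=r-\ell_t$, and define $\Phi_t(x)=\mathbb E\ln\big(\mu\cdot e^{x(\xi_1+\dots+\xi_t)}\big)$. Then $0\le\Phi_t(x)-\Phi_{t-1}(x)\le x^2/2$. For every $\gamma\ge1$,*

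$$\Phi_t(\eta/\gamma)\le\mathbb E\,\Phi_N(\eta),\qquad\text{where }N\sim\mathrm{Binomial}(t,\gamma^{-3/2}).$$

Convexity alone would give this with $\gamma^{-1}$ in place of $\gamma^{-3/2}$. The stronger exponent says that lowering the learning rate shrinks the noise faster than the signal. The next lemma exploits the difference. Write $\epsilon_s=\frac14(5/6)^s$.

**Lemma 3.2.** *Let $\gamma\ge64$, $t\ge2\gamma$ and $s=\lfloor t/(2\gamma)\rfloor$. Every distribution $\hat w$ that depends on $\ell_1,\dots,\ell_t$ satisfies*

$$(t-\gamma s)\,\mathbb E[\hat w\cdot r]\le\mathbb E\Big[\hat w\cdot L_t+\frac{\gamma D(\hat w)}\eta\Big]-\gamma\,\mathbb EM_s^\eta+\gamma\epsilon_s.$$

For $t=2\gamma s$ and $\bar m=\mathbb EM_s^\eta/s$, this reads

$$\mathbb E[\hat w\cdot r]-\bar m\le2\,\mathbb E\Big[\frac{\hat w\cdot L_t}t-\bar m+\frac{\gamma D(\hat w)}{\eta t}\Big]+\frac{\epsilon_s}s.$$

Under the central condition $\mathbb Ee^{\eta(\ell^{k^*}-\ell^k)}\le1$ for all $k$ [7], Jensen's inequality gives $\bar m\ge r^{k^*}$, and we recover the familiar form of a fast-rate bound. Without it, we must know how low $\bar m$ can be. We compare with the noiseless version of (6),

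$$a(\beta)=-\ln\big(\pi\cdot e^{-\beta r}\big)=\min_w\{\beta\,w\cdot r+D(w)\}.$$

The minimiser is $\pi_\beta\propto\pi e^{-\beta r}$. The function $a$ is concave, with $a(0)=0$ and $a'(\beta)=\pi_\beta\cdot r$. Define

$$A_t=\frac{a(\eta t)}\eta,\qquad g_t=A_t-\mathbb EM_t^\eta,\qquad J_t=t\,w_{t+1}^\eta\cdot r+\frac{D(w_{t+1}^\eta)}\eta-A_t.$$

Both $g_t$ and $J_t$ are non-negative, by the two variational formulas.

**Lemma 3.3.** $\displaystyle\sum_{t=1}^T\frac{g_t+\mathbb EJ_t}t\le1+3\,\mathbb E\Delta_T^\eta.$

Our reference distribution is $w^*=\pi_{\eta T/2}$. We abbreviate

$$r^*=w^*\cdot r,\qquad D^*=D(w^*),\qquad\mathcal E(w)=w\cdot r-r^*,\qquad Y=1+\mathbb E\Delta_T^\eta+D^*/\eta.$$

**Lemma 3.4.** *(a) For all $\gamma\ge64$ we have $\mathbb EH_T^{\eta/\gamma}\le Tr^*+9\gamma Y$.*

*(b) We have $Y\le25(1+\mathbb ES_T^\eta)$ and $Tr^*\le\mathbb EH_T^\eta+24(1+\mathbb ES_T^\eta)$.*

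A Bernstein condition is normally assumed in order to bound the mixability gap. The next lemma reverses the implication. A competitor with small divergence, nearly the risk of $w^*$ and large relative variance would often overtake $w^*$ by chance, and this would show up in $Y$.

**Lemma 3.5.** *(a) For every distribution $w$ and every $b\ge D(w)/\eta+4Y$,*

$$\mathbb E\big[((w-w^*)\cdot\ell_1)^2\big]\le66\,b\,\big(\mathcal E(w)+6b/T\big).$$

*(b) The variable $Z=\max_{t\le T}D(w_t^{\eta/64})/\eta$ satisfies $\mathbb EZ^2\le CY^2$.*

This controls the rates below $\eta/64$ but says nothing about higher rates, which may overfit. That is the reason for Ladder's asymmetry. Let $U^i$ and $H^i$ be the total losses of $u_t^{(i)}$ and $w_t^{(i)}$ over $T$ rounds, and let $V^i=\sum_{t\le T}(d_t^i)^2$.

**Lemma 3.6.** *On every loss sequence and for all $j\ge i\ge1$, Ladder satisfies $H_T\le U^i+3\cdot2^i$ and*

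$$U^i-H^i\le2^{-j}V^i+3(1+j-i)2^j+\tfrac18\big(U^{i+1}-U^i\big).$$

Our first theorem concerns exponential weights alone.

**Theorem 3.7.** *For every prior, all IID losses in $[0,1]$, all $\eta\in(0,1]$ and all $\gamma\ge64$,*

$$\mathbb EH_T^{\eta/\gamma}\le\mathbb EH_T^\eta+226\,\gamma\,(1+\mathbb ES_T^\eta)\qquad\text{and}\qquad I_T^{\eta/\gamma}\le C\,I_T^\eta.$$

*In particular, the power of two $\eta'\in(\eta/128,\eta/64]$ satisfies $\mathbb E\mathcal R_T^{\eta'}\le C(1+\mathbb E\mathcal R_T^\eta)$.*

The main result is that Ladder finds a good rate by itself.

**Theorem 3.8.** *For every prior, all IID losses in $[0,1]$, all $T$ and all $\eta\in(0,1]$, Ladder satisfies*

$$\mathbb EH_T\le\mathbb EH_T^\eta+\frac C\eta\,I_T^\eta\ln(1+I_T^\eta).$$

*Moreover, let $r_{\min}=\inf_kr^k$. For every distribution $\rho$,*

$$\mathbb EH_T-Tr_{\min}\le CB\ln(1+\eta B),\qquad\text{where }B=T(\rho\cdot r-r_{\min})+\frac{1+D(\rho)}\eta+\mathbb E\Delta_T^\eta.$$

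Apart from the term $1/\eta$, the quantity $B$ is the bound that (1) gives for exponential weights, with its exact mixability gap. The average of Ladder's first $T$ predictions has expected risk $\mathbb EH_T/T$. After division by $T$, both inequalities are therefore oracle inequalities for statistical learning.

Ladder remains safe when the IID assumption fails.

**Theorem 3.9.** *On every loss sequence, Ladder satisfies $H_T-\rho\cdot L_T\le C\sqrt{T(1+D(\rho))}$ for all $T$ and $\rho$.*

## 4 Discussion

For bounded IID losses, the learning rate can be learned without any condition on the model, and the price is $I\ln(1+I)$. The variance control that earlier analyses assume follows from the good performance of a single learning rate. It holds only near the prior, which is enough for an algorithm that defers to its cautious components.

The results have limits. The IID bounds hold in expectation, and we have not optimised their constants. Ladder does not replace LLR on individual sequences with few experts, since we prove only (5) there. Lemma 3.1 also needs $\eta$ times the range of the losses to be bounded. This leaves out $\eta=\infty$ and unbounded log loss, which is a central case for misspecified Bayesian inference. We therefore ask: what is the weakest tail condition on the losses under which Lemma 3.1 holds with some exponent larger than one?

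# Additional Material

## A Examples

These examples compare Theorem 3.8 with bounds based on a Bernstein condition for the whole model, such as those of [11].

**Known rates are recovered.** Suppose a best expert $k^*$ satisfies $\mathbb E(\ell^k-\ell^{k^*})^2\le b(r^k-r^{k^*})+\sigma^2$ for all $k$, with $b\ge1$. A Bernstein condition with any exponent implies a family of such inequalities. Let $D_0=\ln(1/\pi^{k^*})$. For $\eta\le1/(2b)$, inequalities (7) and (1) give

$$\mathbb E\Delta_T^\eta\le\tfrac12\mathbb E\big[H_T^\eta-L_T^{k^*}\big]+\eta T\sigma^2\le\tfrac12\big(D_0/\eta+\mathbb E\Delta_T^\eta\big)+\eta T\sigma^2.$$

Hence $B\le(1+2D_0)/\eta+2\eta T\sigma^2$, and Theorem 3.8 gives the usual rate up to its logarithm.

**A quadratic improvement.** Take two experts with prior proportional to $(1,e^{-s})$, where $s$ is a large integer, and loss vectors $(1,0)$ or $(0,1)$. Let $x_t=L_t^1-L_t^2$, and let $p_t^\eta$ be the weight of expert 2. For $\eta\le1$, the definition of the weights and (7) give

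$$p_t^\eta\le e^{\eta x_{t-1}-s},\qquad\delta_t^\eta\le\min\big\{p_t^\eta,\ e^{-|\eta x_{t-1}-s|}\big\},\qquad D(w_t^\eta)\le sp_t^\eta+e^{-s}.\tag{8}$$

Let $P_+$ and $P_-$ be the IID sources under which $x_t$ has drift $1/s$ and $-1/s$. Under $P_+$ the walk visits each integer at most $s$ times in expectation. For $\eta=1$ and every $T$, it follows from (8) and (1) that

$$\mathbb E_+\Delta_T^\eta\le3s,\qquad I_T^\eta\le5s,\qquad\mathbb E_+\big[H_T^\eta-L_T^2\big]\le5s.\tag{9}$$

Ladder's expected excess loss is thus $O(s\ln s)$. The Bernstein constant and $D_0$ are both of order $s$, so the usual bound is of order $s^2$ for large $T$.

**No Bernstein condition.** Take experts $k=0,1,2,\dots$ with $\pi^k\propto e^{-k^2}$. Expert 0 always has loss $\frac12$. Expert $k\ge1$ has Bernoulli losses with mean $\frac12+\frac1{2k}$. The Bernstein condition fails for every positive exponent, so it yields only order $\sqrt T$. For $\eta=1$, the weight $w_t^k$ of expert $k$ satisfies, by Hoeffding's lemma,

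$$\mathbb Ew_t^k\le\mathbb E\big(w_t^k/w_t^0\big)^{1/k}\le e^{-k}e^{-3(t-1)/(8k^2)}.$$

This is summable over $t$ and $k\ge1$, and $\delta_t^\eta\le\sum_{k\ge1}w_t^k$ by (7). Ladder's expected excess loss is therefore bounded uniformly in $T$.

## B Lower Bounds

### B.1 The Price of Learning the Learning Rate

**Theorem B.1.** *Let $\phi:[1,\infty)\to[0,\infty)$ be non-decreasing. Consider an algorithm for two experts that may know both the prior and $T$.*

*(a) Suppose it satisfies $\mathbb EH_T\le\mathbb EH_T^\eta+\phi(I_T^\eta)/\eta$ for all priors, IID sources, $T$ and $\eta\in(0,1]$. Then $\phi(I)=\Omega(I\ln I)$.*

*(b) Suppose it satisfies $H_T\le H_T^\eta+\phi(1+\eta S_T^\eta)/\eta$ for all priors, sequences, $T$ and $\eta\in(0,1]$. Then $\phi(I)\ge e^{cI}$ for some $c>0$ and all large $I$.*

*Proof.* We use the two experts of Appendix A and let $s$ be large. By monotonicity, it suffices to bound $\phi$ at multiples of a constant.

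(a) The argument is a constrained two-point bound in the style of [25]. Let $T=\lceil s^2\ln(s)/20\rceil$, and let $q$ be the algorithm's weight on expert 2, averaged over the rounds.

Under $P_-$, the walk ever reaches $x>0$ with probability at most $e^{-2x/s}$. Take $\eta=s^{-1/2}$ and $x=s^{3/2}/2$. Then (8) gives $\mathbb E_-p_t^\eta\le e^{-\sqrt s}+e^{-s/2}$ for all $t$. Hence $I_T^\eta\le2$ and $\mathbb E_-H_T^\eta\le\mathbb E_-L_T^1+1$. The assumed guarantee now gives $(T/s)\,\mathbb E_-q\le1+\phi(2)\sqrt s$, so $\mathbb E_-q\le s^{-1/2}$.

The divergence between the laws of the two samples is $\frac Ts\ln\frac{s+1}{s-1}\le\frac16\ln s$. By data processing,

$$(\mathbb E_+q)\,\ln(1/\mathbb E_-q)\le\tfrac16\ln s+\ln2,$$

so $\mathbb E_+q\le\frac12$. Thus $\mathbb E_+[H_T-L_T^2]\ge T/(2s)$. Comparing with (9) gives $\phi(5s)\ge s\ln(s)/40-5s$.

(b) Let $T=\lfloor e^{s/4}\rfloor$ and $y=\lfloor e^{s/(16+16\phi(2))}\rfloor$. Let $x_t$ be a fair walk that stops at $-s$ or $y$, after which all losses are zero. The algorithm's gain $\Gamma=L_T^1-H_T$ has mean zero.

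Let $x^*=\max_{0\le t\le T}x_t$ and $\eta=\min\{1,s/(2x^*)\}$. By (8), all $p_t^\eta$ are at most $e^{-s/2}$, so $\eta S_T^\eta\le1$ and $H_T^\eta\le L_T^1+1$. On every path, therefore,

$$\Gamma\ge-1-\phi(2)\,(1+2x^*/s).$$

Since $\Pr(x^*\ge x)\le s/(s+x)$, we have $\mathbb Ex^*\le s\ln y$.

Now take $\eta=1$. By (8), $\Delta_T^\eta\le\Lambda:=\sum_te^{-|x_{t-1}-s|}$, where the sum runs until the walk stops, without time limit. The walk hits $y$ with probability $s/(s+y)$, and visits each interior point at most $2s$ times in expectation. Hence

$$\mathbb E[\Lambda;\ \text{hit }y]\le\sum_{x>-s}2s\,e^{-|x-s|}\,\frac{x+s}{y+s}\le10s\cdot\frac s{s+y}.$$

The expected duration is $sy$, so the walk outlasts $T$ with probability $o(s/y)$. With probability at least $s/(3y)$, it therefore hits $y$ by time $T$ and has $\Lambda\le20s$. On this event $1+S_T^\eta\le22s$ and $\Gamma\ge y-22s-\phi(22s)$.

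Suppose $\phi(22s)\le y/4$. Then $\Gamma\ge y/2$ on that event, and

$$0=\mathbb E\Gamma\ge s/6-1-\phi(2)(1+2\ln y)\ge s/24-1-\phi(2).$$

This is false for large $s$, so $\phi(22s)>y/4$. □

### B.2 The Smallest Set of Learning Rates

Consider a uniform prior on $K$ experts. Call $\mathcal G\subseteq(0,\infty]$ *$F$-sufficient* if, for every loss sequence of length $T$,

$$\min_{\eta\in\mathcal G}\mathcal R_T^\eta\le F\Big(1+\min_{\sqrt{\ln(K)/T}\,\le\,\eta\,\le\,1}\mathcal R_T^\eta\Big).$$

**Theorem B.2.** *Fix $F>1$. Let $K$ be even, and let $K$ and $T/\ln K$ be large enough in terms of $F$. Then the smallest $F$-sufficient set has $\Theta(\ln K\,\ln(T/\ln K))$ elements, with constants that depend only on $F$.*

*Proof.* Lemma 3.3 of [4] states that $\delta_t^{\gamma\eta}\le\gamma e^{(\gamma-1)(\ln K+\eta)}\delta_t^\eta$ for $\gamma\ge1$. The other part of the regret, $M_T^\eta-\min_kL_T^k$, is non-negative and non-increasing in $\eta$. So a geometric grid with ratio $1+\ln(F)/(\ln K+2)$ is $F$-sufficient.

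For the lower bound, split the experts into two *leaders* and a *crowd* of $N=K-2$. Let $\lambda$ be a large constant, and assume $\ln N\ge4\lambda$. Fix a target $\eta_0\in[3e^{\lambda/2}\sqrt{\ln(K)/T},1]$, and put

$$\eta_1=e^{-\lambda/2}\eta_0,\qquad n=\Big\lceil\frac{e^\lambda\ln K}{\eta_0^2}\Big\rceil,\qquad z_\pm=\frac{\ln N\pm\lambda}{\eta_0}.$$

To *shake* a group of experts, give one half of it loss 1, the other half loss 0, and all other experts loss $\frac12$. Then repeat with the halves exchanged. This leaves the weights unchanged. If the group has weight $\omega$, the variance is $\omega/4$ in the first round. For $\eta\le1$ it is at most $\omega/2$ in the second.

Let the crowd's lag behind the leaders grow from 0 to $\ln(N)/\eta_1$ in unit steps, shortening a step where necessary. At lag $z_-$, pause to shake the leaders $n$ times. At lag $z_+$, pause to shake the crowd $n$ times. This takes at most $5n+3\le T$ rounds, and we pad with zeros. At lag $z$, the crowd's weight is $Ne^{-\eta z}/(2+Ne^{-\eta z})$.

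For $\eta=\eta_0$, each shaken group has weight at most $2e^{-\lambda}$. By (7), the pauses contribute $O(\ln(K)/\eta_0)$ to the mixability gap. A step from lag $z$ contributes at most $\eta_0\min\{1,Ne^{-\eta_0z}\}$, and these sum to $O(\ln K)$. So (1) gives $\mathcal R_T^{\eta_0}\le C\ln(K)/\eta_0$.

Now let $|\eta/\eta_0-1|\ge2\lambda/\ln N$. Then $\eta z_-\ge\ln N$ or $\eta z_+\le\ln N$, so one of the shaken groups has weight at least $\frac13$. If $\eta\ge\eta_1$, then (7) gives $\mathcal R_T^\eta\ge\Delta_T^\eta\ge n\eta_1/(12e)$. If $\eta\le\eta_1$, then

$$\mathcal R_T^\eta\ge M_T^{\eta_1}-\min_kL_T^k=\ln(K/3)/\eta_1.$$

In both cases $\mathcal R_T^\eta\ge e^{\lambda/2}\ln(K)/(C\eta_0)$. The case $\eta=\infty$ follows by continuity.

For $\lambda$ large in terms of $F$, the set $\mathcal G$ must therefore meet the window $\eta_0(1\pm2\lambda/\ln N)$ for every target $\eta_0$. There are $\Omega(\ln K\,\ln(T/\ln K))$ disjoint windows. □

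## C Proofs

### C.1 A Cumulant Inequality

**Lemma C.1.** *Let $\xi$ take values in $[-1,1]$, and let $\kappa(x)=\ln\big(w\cdot e^{x(\xi-w\cdot\xi)}\big)$. Then for $0<x\le1$,*

$$\tfrac32\kappa(x)\le x\kappa'(x)\le3\kappa(x).$$

*Proof.* We may assume that $\xi$ is not constant under $w$. The derivatives $\kappa''$ and $\kappa'''$ are central moments under a tilted distribution, so $|\kappa'''|\le2\kappa''$. Since $\kappa(0)=\kappa'(0)=0$,

$$\frac{\kappa(x)}{x\kappa'(x)}=\frac{\int_0^1(1-u)\,\kappa''(xu)\,\mathrm du}{\int_0^1\kappa''(xu)\,\mathrm du}.$$

This is the mean of $1-u$ under a density on $[0,1]$ whose logarithmic derivative lies in $[-2,2]$. By likelihood ratio ordering, the extreme values are attained by the densities proportional to $e^{\pm2u}$. They equal $\frac12\mp\frac1{e^2-1}$, and both lie in $[\frac13,\frac23]$. □

### C.2 Proof of Lemma 3.1

Fix $x$ and $n\ge1$. Let $w\propto\mu e^{x(\xi_1+\dots+\xi_{n-1})}$, and let $\kappa$ be as in Lemma C.1 for this $w$ and $\xi=\xi_n$. Independence gives $\mathbb E[w\cdot\xi_n]=0$, so

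$$\Phi_n(x)-\Phi_{n-1}(x)=\mathbb E\kappa(x).$$

This lies in $[0,x^2/2]$ by Jensen's inequality and Hoeffding's lemma.

Let $\tilde w\propto we^{x\xi_n}$. It is symmetric in the $n$ observations, so

$$\Phi_n'(x)=\mathbb E[\tilde w\cdot(\xi_1+\dots+\xi_n)]=n\,\mathbb E[\tilde w\cdot\xi_n]=n\,\mathbb E\kappa'(x).$$

For $x\le1$, Lemma C.1 now gives

$$x\Phi_n'(x)\ge\tfrac32\,n\big(\Phi_n(x)-\Phi_{n-1}(x)\big).\tag{10}$$

We interpolate by raising the learning rate while deleting observations. For $x\in[\eta/\gamma,\eta]$, let $p(x)=(\eta/(\gamma x))^{3/2}$, and let $\Psi(x)=\mathbb E\Phi_N(x)$ with $N\sim\mathrm{Binomial}(t,p(x))$. For any function $f$, the binomial distribution satisfies

$$p\,\frac{\partial}{\partial p}\mathbb Ef(N)=\mathbb E\big[N\big(f(N)-f(N-1)\big)\big].$$

Since $xp'(x)=-\frac32p(x)$, we obtain

$$x\Psi'(x)=\mathbb E\Big[x\Phi_N'(x)-\tfrac32N\big(\Phi_N(x)-\Phi_{N-1}(x)\big)\Big],$$

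where the term for $N=0$ vanishes. This is non-negative by (10). Hence $\Phi_t(\eta/\gamma)=\Psi(\eta/\gamma)\le\Psi(\eta)$. □

### C.3 Proof of Lemma 3.2

Apply Lemma 3.1 with $\mu=\pi e^{-\eta sr}$, for which $\Phi_s(\eta)=-\eta\,\mathbb EM_s^\eta$. Since $t\le4\gamma s$ and $\gamma\ge64$, we have $\mathbb EN\le s/2$. Every integer $j$ satisfies $j_+\le2^{j-1}$, so

$$\mathbb E(N-s)_+\le2^{-s-1}e^{\mathbb EN}\le\tfrac12(\sqrt e/2)^s\le2\epsilon_s.$$

The bounds on the increments of $\Phi$ then give

$$\Phi_t(\eta/\gamma)\le\Phi_s(\eta)+\tfrac12\eta^2\,\mathbb E(N-s)_+\le-\eta\,\mathbb EM_s^\eta+\eta\epsilon_s.$$

On the other hand, the variational formula $\ln(\pi\cdot e^f)\ge\hat w\cdot f-D(\hat w)$ gives

$$\Phi_t(\eta/\gamma)\ge\mathbb E\Big[\frac\eta\gamma\,\hat w\cdot(tr-L_t)-\eta s\,\hat w\cdot r-D(\hat w)\Big].$$

Combine the two and multiply by $\gamma/\eta$. □

### C.4 Proof of Lemma 3.3

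We drop the superscript $\eta$. By (6) and the definitions,

$$g_t+\mathbb EJ_t=\mathbb E\big[t\,w_{t+1}\cdot r-w_{t+1}\cdot L_t\big]=t\,\mathbb E\big[h_{t+1}-w_{t+1}\cdot\ell_t\big].$$

The last step uses that $w_{t+1}$ is symmetric in the first $t$ observations and independent of the next. Lemma C.1 with $w=w_t$ and $\xi=-\ell_t$ gives

$$h_t-w_{t+1}\cdot\ell_t=\kappa'(\eta)\le3\kappa(\eta)/\eta=3\delta_t.$$

The sum in the lemma is therefore at most $\mathbb E[h_{T+1}-h_1]+3\,\mathbb E\Delta_T$. □

### C.5 Proof of Lemma 3.4

(a) Apply Lemma 3.2 to $\hat w=w_{t+1}^{\eta/\gamma}$. The first term on its right-hand side is $\mathbb EM_t^{\eta/\gamma}\le\frac\gamma\eta a(\eta t/\gamma)$. Substituting $\mathbb EM_s^\eta=a(\eta s)/\eta-g_s$ gives

$$(t-\gamma s)\,\mathbb E[\hat w\cdot r]\le\frac\gamma\eta\big(a(\eta t/\gamma)-a(\eta s)\big)+\gamma(g_s+\epsilon_s).$$

Since $a$ is concave and $t-\gamma s\ge\gamma s$, it follows that

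$$\mathbb Eh_{t+1}^{\eta/\gamma}-r^*\le\big(a'(\eta s)-r^*\big)+\frac{g_s+\epsilon_s}s.$$

For $t<T$ we have $s\le T/2$. Both terms on the right are then non-negative, because $r^*=a'(\eta T/2)$. As $a'$ is non-increasing,

$$\sum_{1\le s\le T/2}\big(a'(\eta s)-r^*\big)\le\int_0^{T/2}\big(a'(\eta u)-r^*\big)\,\mathrm du=A_{T/2}-\tfrac T2r^*=\frac{D^*}\eta.$$

Each value of $s$ arises from at most $3\gamma$ values of $t$. The rounds with $s=0$ contribute at most 1 each. Lemma 3.3 and $\sum_s\epsilon_s/s<1$ now give

$$\mathbb EH_T^{\eta/\gamma}-Tr^*\le3\gamma\big(3+D^*/\eta+3\,\mathbb E\Delta_T^\eta\big)\le9\gamma Y.$$

(b) Let $\hat L=\mathbb E[w_{T+1}^\eta\cdot L_T]$, which is at most $\mathbb EH_T^\eta$. The sum of $1/s$ over the integers in $[T/4,T/2]$ is at least $\frac12$. By Lemma 3.3, one of these integers has $g_s\le2+6\,\mathbb E\Delta_T^\eta$. Substituting $w_{T+1}^\eta$ into (6) and using symmetry gives

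$$\mathbb EM_s^\eta\le\frac sT\hat L+\frac{\mathbb ED(w_{T+1}^\eta)}\eta.$$

Since $A_t/t$ is non-increasing,

$$Tr^*+\frac{2D^*}\eta=2A_{T/2}\le\frac Ts\big(\mathbb EM_s^\eta+g_s\big)\le\hat L+24(1+\mathbb ES_T^\eta).$$

This proves the bound on $Tr^*$. We also have $Tr^*+D^*/\eta\ge\mathbb EM_T^\eta\ge\hat L$. Subtracting gives $D^*/\eta\le24(1+\mathbb ES_T^\eta)$, and the bound on $Y$ follows. □

### C.6 Proof of Lemma 3.5

Both parts use one bound on stopped processes. The optimality of $w^*$ says that

$$\tfrac T2\,\mathcal E(w)+\big(D(w)-D^*\big)/\eta\ge0\qquad\text{for all }w.\tag{11}$$

Together with $A_t\le tr^*+D^*/\eta$, this gives $J_t\ge-(T/2-t)\,\mathcal E(w_{t+1}^\eta)$. Hence $\mathcal E(w_{t+1}^\eta)_-\le J_t/t$ for $1\le t\le T/4$, where $x_-=\max\{-x,0\}$. Also $\mathcal E(w_1^\eta)\ge0$ by (11).

Let $n=\lceil T/4\rceil$ and

$$X_t=w^*\cdot L_t+D^*/\eta-M_t^\eta.$$

By (6), $X_t\ge0$, and

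$$(w^*-w)\cdot L_t\le D(w)/\eta+X_t\qquad\text{for all }w.\tag{12}$$

The increments of $X_t$ are $(w^*-w_t^\eta)\cdot\ell_t+\delta_t^\eta=w^*\cdot\ell_t-m_t^\eta\le1$. For every stopping time $\tau\le n$, Lemma 3.3 gives

$$\mathbb EX_\tau\le\frac{D^*}\eta+\sum_{t=1}^{n-1}\frac{\mathbb EJ_t}t+\mathbb E\Delta_T^\eta\le4Y.\tag{13}$$

(a) The variables $y_t=(w-w^*)\cdot\ell_t\in[-1,1]$ are IID, with mean $\mathcal E=\mathcal E(w)$ and variance $\sigma^2$, say. Let $G_t=\sum_{s\le t}(y_s-\mathcal E)$. By (12) and (13), for $t\le n$,

$$b\ge\mathbb E\Big(\sum_{s\le t}y_s\Big)_-\ge\tfrac12\mathbb E|G_t|-t\mathcal E_+.$$

If $t\sigma^2\ge4$, then $\mathbb EG_t^4\le3t^2\sigma^4+4t\sigma^2\le4t^2\sigma^4$. Hölder's inequality then gives

$$\mathbb E|G_t|\ge(\mathbb EG_t^2)^{3/2}/(\mathbb EG_t^4)^{1/2}\ge\sigma\sqrt t/2.$$

Suppose $n\sigma^2\ge64b^2$. Take $t=\lceil64b^2/\sigma^2\rceil$, which is at most $n$ and at most $65b^2/\sigma^2$. We get $b\ge2b-t\mathcal E_+$, so $\sigma^2\le65b\,\mathcal E_+$. Otherwise $\sigma^2\le256b^2/T$. Finally, $\mathcal E_-\le2b/T$ by (11), and $b\ge1$. Therefore

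$$\mathbb Ey_1^2\le\sigma^2+|\mathcal E|\le66b\,\mathcal E_++258b^2/T\le66b\,(\mathcal E+6b/T).$$

(b) We use Hoffmann-Jørgensen's blocking argument [26]. Fix $x>Y$, so that $x>X_0$ and $x>1$. Cut the sequence into consecutive blocks, and compute the process $X$ afresh from the losses of each block. End a block when its process reaches $x$, and call it *bad*, or else after $n$ rounds. The blocks are IID. By (13), each is bad with probability at most $4Y/x$. Within every block the process stays below $x+1\le2x$.

With probability at least $1-20(4Y/x)^3$, at most two of the first six blocks are bad. These six blocks then cover at least $4n\ge T$ rounds. Summing (12) over complete and partial blocks gives, for all $t\le T$ and all $w$,

$$(w^*-w)\cdot L_t\le6D(w)/\eta+12x.$$

For $w=w_{t+1}^{\eta/64}$, the left-hand side is at least $64(D(w)-D^*)/\eta$ by (6). Hence $58D(w)/\eta\le64Y+12x$. We conclude that

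$$\Pr(Z>2Y+x)\le20\,(4Y/x)^3\qquad\text{for all }x>Y.$$

Integrating gives $\mathbb EZ^2\le CY^2$. □

### C.7 Proof of Lemma 3.6

Fix $i$. In every round $t>2^i$, the definition of $u_t^{(i)}$ gives

$$\big(u_t^{(i+1)}-u_t^{(i)}\big)\cdot\ell_t=W_t^i\,d_t^i.$$

The right-hand side is the change in $\sum_{j\ge i}c^{ij}$, and this sum starts at $2^{i+1}$. The rounds $t\le2^i$ change $U^{i+1}-U^i$ by at most $2^i$. After $T$ rounds the accounts therefore satisfy

$$\sum_{j\ge i}c^{ij}\le U^{i+1}-U^i+3\cdot2^i.\tag{14}$$

All accounts are positive, so $U^i\le U^{i+1}+3\cdot2^i$. Since $H_T=U^1$, summing over rungs gives the first claim.

Let $\nu=2^{-j}$. The account $c^{ij}$ is updated in all but the first $1/\nu$ rounds. Using $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, we find

$$\ln c^{ij}\ge\ln2^{2i-j}+\nu(U^i-H^i)-1-\nu^2V^i.$$

Concavity gives $\ln c^{ij}\le\ln(8/\nu)+\nu c^{ij}/8-1$. Together,

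$$U^i-H^i\le\nu V^i+2^j\ln\big(8\cdot4^{j-i}\big)+c^{ij}/8.$$

Bounding $c^{ij}$ by (14) gives the second claim. □

### C.8 Proof of Theorem 3.7

The first inequality combines the two parts of Lemma 3.4. Since $M_T^{\eta/\gamma}\ge M_T^\eta$, it implies

$$\mathbb E\Delta_T^{\eta/\gamma}\le\mathbb E\Delta_T^\eta+226\gamma(1+\mathbb ES_T^\eta).$$

Multiply by $\eta/\gamma$ and use $D(w_{T+1}^{\eta/\gamma})\le D(w_{T+1}^\eta)$ to bound $I_T^{\eta/\gamma}$. The last claim follows from the first inequality and $S_T^\eta\le\mathcal R_T^\eta$. □

### C.9 Proof of Theorem 3.8

Put $I=1+\eta Y$. Let $\bar U^i=\mathbb EU^i-Tr^*$ and $\bar H^i=\mathbb EH^i-Tr^*$. Define

$$b_t=D(w_t^{\eta/64})/\eta+4Y,\qquad b^*=\max_{t\le T}b_t=Z+4Y.$$

Fix a rung $i$ with $2^{-i}\le\eta/64$. Both $u_t^{(i)}$ and $w_t^{(i)}$ are mixtures of exponential weights with rates at most $\eta/64$. Their divergences are thus at most $D(w_t^{\eta/64})$, by convexity of $D$ and its monotonicity in the rate. Lemma 3.5(a), applied conditionally on the past, gives

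$$\mathbb E\big[(d_t^i)^2\mid\ell_1,\dots,\ell_{t-1}\big]\le132\,b_t\Big(\mathcal E(u_t^{(i)})+\mathcal E(w_t^{(i)})+12b_t/T\Big).$$

Lemma 3.6 holds on every sequence, so we may use it with the random index $j=\max\{i,\lceil\log_2(264b^*)\rceil\}$. Each $b_t$ is determined by the past, and $2^{-j}\le1/(264b_t)$. Hence

$$\mathbb E\big[2^{-j}V^i\big]\le\sum_{t\le T}\mathbb E\frac{(d_t^i)^2}{264\,b_t}\le\tfrac12\big(\bar U^i+\bar H^i\big)+6\,\mathbb Eb^*.$$

Taking expectations in Lemma 3.6 and rearranging gives

$$\tfrac58\bar U^i\le\tfrac18\bar U^{i+1}+\tfrac32\bar H^i+6\,\mathbb Eb^*+3\,\mathbb E\big[(1+j-i)2^j\big].\tag{15}$$

We bound the last three terms. Lemma 3.4(a) with $\gamma=\eta2^i$ gives $\bar H^i\le9\cdot2^iI$. Lemma 3.5(b) gives $\mathbb Eb^*\le CY\le C2^iI$. It also shows that $Q=1+9\eta b^*$ satisfies $\mathbb EQ^2\le CI^2$. Since $2^{j-i}\le Q$ and $Q\ln Q\le Q\ln I+Q^2/I$,

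$$\mathbb E\big[(1+j-i)2^j\big]\le2^i\,\mathbb E\big[Q\log_2(2Q)\big]\le C2^iI\ln(1+I).$$

Thus (15) becomes

$$\bar U^i\le\tfrac15\bar U^{i+1}+C2^iI\ln(1+I).$$

This also holds for every larger $i$, and $|\bar U^i|\le T$. Iterating gives $\bar U^i\le C2^iI\ln(1+I)$. The least admissible $i$ has $2^i<128/\eta$, so the first claim of Lemma 3.6 yields

$$\mathbb EH_T\le Tr^*+\frac C\eta\,I\ln(1+I).\tag{16}$$

By Lemma 3.4(b), $I\le26I_T^\eta$ and $Tr^*\le\mathbb EH_T^\eta+24I_T^\eta/\eta$. This proves the first inequality of the theorem.

For the second, (11) with $w=\rho$ gives

$$\tfrac T2(r^*-r_{\min})+D^*/\eta\le\tfrac T2(\rho\cdot r-r_{\min})+D(\rho)/\eta.$$

Hence $T(r^*-r_{\min})\le2B$ and $Y\le B$. As $\eta B\ge1$, we have $I\le2\eta B$, and (16) completes the proof. □

### C.10 Proof of Theorem 3.9

We may assume $1+D(\rho)\le T$. Let $\tilde U^i=U^i-\rho\cdot L_T$. By (1), $H^i-\rho\cdot L_T\le2^iD(\rho)+2^{-i}T/8$. Lemma 3.6 with $j=i$ and $V^i\le T$ then gives

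$$\tilde U^i\le\tfrac19\tilde U^{i+1}+(D(\rho)+3)2^i+2^{-i}T.$$

Iterating, and using the first claim of Lemma 3.6, we find for every $i\ge1$ that

$$H_T-\rho\cdot L_T\le C\big((1+D(\rho))2^i+2^{-i}T\big).$$

Take the least $i\ge1$ with $2^i\ge\sqrt{T/(1+D(\rho))}$. □
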